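# Which Norms Are Hard to Optimize under Bernoulli Noise? A Runtime Analysis by Volume Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request at $x$ returns a Bernoulli variable with mean $\|x-t\|$, where the norm is known and the optimum $t$ is not. We determine how the cost of finding $t$ depends on the norm. For every norm on $\mathbb R^D$ and every $\epsilon\le D^{-C}$, precision $\epsilon$ costs $V^2/\epsilon$ requests, within a power of $\log D$. Here $V$ is the largest value, over all subspaces, of the dimension divided by the volume ratio. The cost thus ranges from $D/\epsilon$ for the maximum norm to $D^2/\epsilon$ for the sphere function. The algorithm keeps its own error nearly Gaussian, and this lets it convert evaluations of an arbitrary norm into linear measurements.

## 1 Introduction

When a fitness is a probability of losing a game, each evaluation gives one random bit, whose variance vanishes together with the fitness. Rolet and Teytaud [18] studied this setting, with $f(x,t)=\|x-t\|$ and its powers as their main examples. Their lower bound applies to any norm: if there are $n$ equidistant points, then precision $\epsilon$ with failure probability below $1/(2n)$ requires $\Omega((\log n)/\epsilon)$ requests. Their upper bound, $O(\epsilon^{-1}\log\epsilon^{-1})$, concerns the Euclidean norm in a fixed dimension.

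Their lower bound therefore involves a geometric invariant of the norm, which is largest for the cube. This suggests a question: *which invariant of the norm actually governs the runtime?*

Later work on Bernoulli fitness functions, such as [4, 6], concentrates on the dependence on $\epsilon$. With additive noise, [19] finds a dependence in $D^2$ for quadratic functions. For unknown convex functions, [9] obtains $D^3$ within logarithms, and [20] adapts that method to vanishing noise. Recently, [15] improved the exponent $3$, and showed that at a fixed small accuracy the cost for unknown convex functions is of order $D^2$ on every convex body. Guarantees for that class thus cannot go below $D^2$. Distance requests with adversarial errors are studied in [14]. To our knowledge, the question above has not been considered.

Let $X=(\mathbb R^D,\|\cdot\|)$ have unit ball $K$. The *volume ratio* of a subspace $E$ of dimension $k$ is
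$$\operatorname{vr}(E)=\big(\operatorname{vol}(K\cap E)/\operatorname{vol}(\mathcal E)\big)^{1/k},$$
where $\mathcal E$ is the ellipsoid of largest volume in $K\cap E$. Define
$$V(X)=\sup_{E\ne\{0\}}\frac{\dim E}{\operatorname{vr}(E)}.$$
John's theorem gives $1\le\operatorname{vr}(E)\le\sqrt k$, hence $D\le V(X)^2\le D^2$.

Let $N(X,\epsilon)$ be the number of requests needed to locate $t$ within $\epsilon$ when the fitness is $\|x-t\|^p$, with $1\le p\le2$. Our results are the following.

- For every norm and every $\epsilon\le D^{-C}$,
$$c\,\frac{V(X)^2}{\epsilon^{p}}\ \le\ N(X,\epsilon)\ \le\ C\,\frac{V(X)^2}{\epsilon^{p}}\,(\log D)^6.\tag{1}$$
- Within logarithms, the sphere function is therefore the hardest norm and the maximum norm is the easiest. Counting equidistant points suggests the opposite order.
- For $\ell_q$ with fixed $q<\infty$, and for the spectral norm, the gap is only $(\log D)^{2-p}$. For $p=2$ the order is then exact.

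No smoothness of the norm is assumed. Only requests are counted; we make no claim about computation time.

Throughout, $D\ge3$, and $c,C,C_0,C_1$ are positive absolute constants; $c$ and $C$ may change from line to line. The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $g$ is a standard Gaussian vector, with law $\gamma$.

Section 2 proves the lower bound and Section 3 gives the algorithm. Section 4 lists what remains open. Appendix A contains the convex geometry.

## 2 Lower bounds

Algorithm 1 is the framework of [18], with the two answers exchanged and the domain specified.

> **Algorithm 1.** Noisy optimization of a known norm.
>
> Known: $X$, $p\in[1,2]$, $\epsilon$. Unknown: $t\in K/4$.
>
> For $n=1,\dots,N$, the optimizer chooses $x_n\in K/2$ from the past answers and its own randomness. It receives $1$ with probability $f(x_n,t)=\|x_n-t\|^p$, and $0$ otherwise.
>
> It then outputs a point $x_{N+1}$.

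We define $N(X,\epsilon)$ as the least $N$ for which some optimizer satisfies $P(\|x_{N+1}-t\|\le\epsilon)\ge2/3$ for every $t$.

**Theorem 1.** *If $\epsilon\le c/\sqrt D$, then $N(X,\epsilon)\ge c\,V(X)^2\epsilon^{-p}$.*

**Remarks.**

- The confidence is fixed, and requests may be far from the optimum.
- The domain leaves room around $t$ and keeps $f\le3/4$. Near $f=1$ the variance would vanish a second time, which gives a different problem.
- If $\|\cdot\|\le\|\cdot\|'\le\lambda\|\cdot\|$, the two values of $V$ differ by a factor at most $\lambda$. By Eq. 1, equivalent norms have nearly equal runtimes, although there is no evident way to simulate one oracle with the other.

**Examples.** Section 3 shows that the first three bounds below are sharp, up to a logarithm when $q$ is large.

- For $\ell_q^D$ with $q\ge2$, we have $B_2\subset K\subset D^{1/2-1/q}B_2$. Hence $V^2\ge D^{1+2/q}$.
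- For $\ell_q^D$ with $1\le q\le2$, $K$ contains $D^{1/2-1/q}B_2$ and lies in the $\ell_1$ ball of radius $D^{1-1/q}$. Comparing volumes gives $\operatorname{vr}(X)\le C$, so $V^2\ge cD^2$.
- For the spectral norm on $n\times n$ matrices, $D=n^2$ and $B_2\subset K\subset\sqrt nB_2$. Hence $V^2\ge D^{3/2}$.
- Subspaces are needed in the definition of $V$. Let $K$ be the product of a cube and a Euclidean ball, each of dimension $D/2$. Then $(D/\operatorname{vr}(X))^2$ is of order $D^{3/2}$, whereas $V^2\ge D^2/4$.

**Proof of Theorem 1.** As in the van Trees method [10], we follow the Fisher information of the posterior. The difficulty is that a request close to $t$ can carry unbounded information. Hardy's inequality shows that getting close to $t$ requires information to have been collected already.

Choose $E$ of dimension $k\ge3$ such that $v=\operatorname{vr}(E)$ satisfies $k/v\ge V(X)/2$. This is possible because dimensions $1$ and $2$ contribute at most $2$ to $V(X)$, while $X$ contributes at least $\sqrt3$. Give $E$ the Euclidean structure whose unit ball is $\mathcal E$, so that $\|\cdot\|\le|\cdot|$ on $E$. Integrals and gradients below are with respect to $t\in E$. Put
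$$\kappa=16v^2/(k-2)^2.$$

1. *For every $x\in X$ and every compactly supported $w\ge0$ in $H^1(E)$,*
$$\int\frac{w(t)^2}{\|x-t\|^2}\,dt\le\kappa\int|\nabla w|^2.\tag{2}$$
Let $x'$ be a point of $E$ nearest to $x$ for $\|\cdot\|$. Then $\|x'-t\|\le2\|x-t\|$ for $t\in E$. The symmetric decreasing rearrangement of $t\mapsto\|x'-t\|^{-2}$ is $v^2|t|^{-2}$. Let $w^*$ be that of $w$. The Hardy–Littlewood inequality, Hardy's inequality and the Pólya–Szegő inequality (see [13] for rearrangements) give, in this order,
$$\int\frac{w^2}{\|x'-t\|^2}\le v^2\int\frac{(w^*)^2}{|t|^2}\le\frac{4v^2}{(k-2)^2}\int|\nabla w^*|^2\le\frac{4v^2}{(k-2)^2}\int|\nabla w|^2.$$
This proves Eq. 2.

2. Draw $t$ with density $w_\emptyset^2$, where $w_\emptyset$ is a product of $k$ copies of a fixed smooth bump rescaled to $[-\frac1{4\sqrt k},\frac1{4\sqrt k}]$. Then $t\in K/4$ and $\int|\nabla w_\emptyset|^2\le Ck^2$. By fixing its randomness, we may assume that the optimizer is deterministic and succeeds with probability at least $2/3$ under this prior.

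   For $y\in\{0,1\}^n$, let $w_y(t)^2$ be the joint density of $t$ and the first $n$ answers, with $w_y\ge0$. Define
$$U_n=\kappa\sum_{y\in\{0,1\}^n}\int|\nabla w_y|^2.$$
Then $U_0\le Cv^2\le CD$. The point $x_{n+1}$ is a function of $y$, so Eq. 2 gives
$$\mathbb E\|x_{n+1}-t\|^{-2}\le U_n\qquad(0\le n\le N).\tag{3}$$

3. Fix $y$, let $x$ be the next request, and put $\alpha(t)=\arcsin\sqrt{f(x,t)}$. The two continuations of $y$ have $w_{y1}=w_y\sin\alpha$ and $w_{y0}=w_y\cos\alpha$. Since $f\le3/4$, almost everywhere
$$|\nabla\alpha|^2=\frac{|\nabla f|^2}{4f(1-f)}\le4\|x-t\|^{p-2}.$$
The right side is locally integrable, and $\alpha$ is bounded and locally Lipschitz away from at most one point. By induction, all the $w_y$ are bounded and belong to $H^1$. Moreover,
$$|\nabla w_{y1}|^2+|\nabla w_{y0}|^2=|\nabla w_y|^2+w_y^2|\nabla\alpha|^2.$$
Sum over $y$, then use Jensen's inequality and Eq. 3:
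$$U_{n+1}\le U_n+4\kappa\,\mathbb E\|x_{n+1}-t\|^{p-2}\le U_n+4\kappa\,U_n^{1-p/2}.$$

4. Concavity of $U\mapsto U^{p/2}$ now gives $U_N^{p/2}\le U_0^{p/2}+4\kappa N$. Success and Eq. 3 give $U_N^{p/2}\ge\frac23\epsilon^{-p}$. The assumption on $\epsilon$ gives $U_0^{p/2}\le\frac13\epsilon^{-p}$. Hence
$$N\ge\frac{(k-2)^2}{192\,v^2}\,\epsilon^{-p}\ge c\,V(X)^2\epsilon^{-p}.\qquad\square$$

## 3 Tightness: a Gaussian algorithm for every norm

Suppose first that we could make noisy measurements of $\langle\phi,t\rangle$, for any $\phi$ in the dual unit ball $K^\circ$. The cost of least squares would be described by the following quantity. Put
$$\ell(u)=(\mathbb E\|ug\|^2)^{1/2},\qquad\mathcal A=\operatorname{conv}\{\phi\phi^T:\phi\in K^\circ\}.$$
Let $W(X)$ be the smallest $W$ such that
$$u^TAu\succeq I/W\quad\text{for some }A\in\mathcal A\text{ and some }D\times D\text{ matrix }u\text{ with }\ell(u)\le1.\tag{4}$$
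The minimum exists by compactness and does not depend on the coordinates.

**Sketch of Algorithm 2.** The oracle provides a norm instead of linear forms. A norm looks linear from far away, but distant requests are noisy. We use homogeneity: multiplying a mutation by $1/\theta$ has the same effect, up to a known factor, as multiplying the unknown error by $\theta$. If the error is Gaussian, a few values of $\theta$ suffice to cancel the nonlinear part of the fitness. Each generation must then halve the error *and leave it Gaussian* for the next one.

**Related works.** Criteria like Eq. 4 are used for linear bandits in [12]. Extracting the linear part of a function from its Ornstein–Uhlenbeck averages is the idea of Pisier's bound on the $K$-convexity constant [17]. Interpolation of noise operators is used in a query algorithm in [5]. Our conversion of coins into Gaussians combines the Bernoulli factory of [11] with Poisson rejection, as in the Bernoulli races of [7].

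**Theorem 2 (Noisy optimization of any norm).** *If $\epsilon\le D^{-C_0}$, then*
$$N(X,\epsilon)\le C\,W(X)\,(\log D)^{2-p}\,\epsilon^{-p}.$$

**Proposition 1 (Designs and volume ratios).** *For every norm,*
$$\max\{V(X)^2,\ cD\log D\}\le W(X)\le C\,V(X)^2(\log D)^5.$$

Proposition 1 is proved in Appendix A. With Theorems 1 and 2, it gives Eq. 1. It also shows that $W(X)\le CD^3$.

**Proof of Theorem 2.** Write $W=W(X)$, and choose coordinates in which Eq. 4 holds with $u=I$. For $\phi\in K^\circ$ we have $|\phi|^2=\mathbb E\langle\phi,g\rangle^2\le1$. Therefore
$$\mathbb E\|g\|^2\le1,\qquad\|y\|\le|y|\le\sqrt W\,\|y\|,\qquad P(\|g\|>1+a)\le e^{-a^2/2}\quad(a\ge0).\tag{5}$$
The last bound is Gaussian concentration.

By [1], a finite sum $\Sigma$ of positive rank-one matrices in dimension $n$ can be reweighted, keeping at most $4n$ terms, so that it lies between $\Sigma$ and $9\Sigma$. Write $A$ as a finite convex combination of matrices $\phi\phi^T$, and apply this result to the corresponding vectors $(\phi,1)\in\mathbb R^{D+1}$. We obtain $\phi_1,\dots,\phi_L\in K^\circ$ and weights $\omega_l>0$ with
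$$L\le4(D+1),\qquad\sum_l\omega_l\le9,\qquad M:=\sum_l\omega_l\phi_l\phi_l^T\succeq I/W.\tag{6}$$

We first show that each $\phi_l/2$ is the linear part of a mixture of shifted fitness functions.

**Lemma 1 (Mutations).** *For each $l$ there is a finitely supported random vector $z_l$, with $\|z_l\|=2$, such that $G_l(y)=\mathbb E\|z_l+y\|^p$ satisfies $\mathbb E[G_l(g)\,g]=\phi_l/2$.*

**Proof of Lemma 1.** The function $F(z)=\mathbb E\|z+g\|^p$ is convex and smooth, and $\nabla F(z)=\mathbb E[\|z+g\|^pg]$. If $\|z\|=2$, convexity, Jensen's inequality and Eq. 5 give
$$\langle\nabla F(z),z\rangle\ge F(z)-F(0)\ge2^p-1\ge\|z\|/2.$$
The compact set $\{\nabla F(z):\|z\|=2\}$ thus has support function at least $\|\cdot\|/2$. Its convex hull therefore contains $K^\circ/2$, and in particular $\phi_l/2$. $\square$

**Lemma 2 (Step sizes).** *For each integer $m\ge1$ there are reals $\theta_j,a_j$, $1\le j\le4m$, such that*
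$$\frac1{4m}\le|\theta_j|\le\frac12,\qquad\sum_j|a_j\theta_j|\le2,\qquad\sum_ja_jQ(\theta_j)=Q'(0)$$
*for every polynomial $Q$ of degree at most $m$.*

**Proof of Lemma 2.** Let $\tau_j=(2j-1)\pi/(4m)$. The interpolation formula of M. Riesz [21, Ch. X] states that every trigonometric polynomial $T$ of degree at most $2m$ satisfies
$$T'(0)=\sum_{j=1}^{4m}b_jT(\tau_j),\qquad b_j=\frac{(-1)^{j+1}}{8m\sin^2(\tau_j/2)},\qquad\sum_j|b_j|=2m.$$
Apply it to $T(\tau)=Q(\frac12\sin\tau)R(\tau)$, where
$$R(\tau)=\frac{\sin((2m+1)\tau/2)}{(2m+1)\sin(\tau/2)}.$$
The kernel $R$ is even, has degree $m$, and has $R(0)=1$. Hence $T'(0)=Q'(0)/2$, and the identity holds with $\theta_j=\frac12\sin\tau_j$ and $a_j=2b_jR(\tau_j)$.

Each $\tau_j$ is at distance at least $\pi/(4m)$ from $\pi\mathbb Z$, so $|\theta_j|\ge1/(4m)$. Finally, $|\theta_j|\le|\sin(\tau_j/2)|$ gives $|a_j\theta_j|\le2|b_j|/(2m+1)$. $\square$

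Consider a current point $\bar x$ and a radius $r$, and write $t=\bar x+rs$. We define the *coin $(l,j)$* as follows. Draw fresh independent copies of $z_l$ and $g$. If $\|g\|>m$, return $0$. Otherwise return the answer to the request
$$x=\bar x-\frac r{\theta_j}\Big(z_l+\sqrt{1-\theta_j^2}\;g\Big).\tag{7}$$
Provided these requests lie in the domain, homogeneity shows that the coin has bias $(r/|\theta_j|)^p\,G_{lj}(s)$, where
$$G_{lj}(s)=\mathbb E\Big[\big\|z_l+\theta_js+\sqrt{1-\theta_j^2}\,g\big\|^p\,\mathbf 1_{\|g\|\le m}\Big].$$

**Lemma 3 (The nonlinear part cancels).** *The function $e_l(s)=2\sum_ja_jG_{lj}(s)-\langle\phi_l,s\rangle$ satisfies $\|e_l\|_{L^2(\gamma)}\le C2^{-m}$.*

**Proof of Lemma 3.** Let $G_l=\sum_{n\ge0}G_l^{(n)}$ be the orthogonal Hermite decomposition by degree. By Eq. 5, $\|G_l\|_{L^2(\gamma)}\le C$. By Lemma 1, $G_l^{(1)}(s)=\langle\phi_l,s\rangle/2$.

Without the indicator, $G_{lj}$ would equal $\sum_n\theta_j^nG_l^{(n)}$, by Mehler's formula. By Lemma 2, the coefficient $\sum_ja_j\theta_j^n$ is $1$ for $n=1$ and $0$ for every other $n\le m$. For $n>m$, its absolute value is at most $2^{1-m}$. Orthogonality bounds the contribution of these degrees by $C2^{-m}$.

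When $s\sim\gamma$, the vector $\theta_js+\sqrt{1-\theta_j^2}\,g$ is standard Gaussian. By Jensen and Cauchy–Schwarz, the indicator therefore changes each $G_{lj}$ in $L^2(\gamma)$ by at most
$$\big(\mathbb E(2+\|g\|)^8\big)^{1/4}P(\|g\|>m)^{1/4}\le Ce^{-(m-1)^2/8}.$$
Since $\sum_j|a_j|\le8m$, the total change is also at most $C2^{-m}$. $\square$

Lemma 3 gives no useful bound for a worst-case $s$. To keep $s$ Gaussian, we make the measurement noise exactly Gaussian.

**Lemma 4 (From coins to Gaussians).** *Let $\beta\in(0,1/2)$ be known. From a coin of bias $\beta\lambda$, with $\lambda\in[0,1]$ unknown, one can generate a variable with law exactly $\mathcal N(\lambda,4)$, using at most $C/\beta$ tosses in expectation.*

**Proof of Lemma 4.** By [11], for known $B>1$ and a coin of unknown bias $b\le1/(2B)$, one can generate a coin of bias exactly $Bb$ with at most $19B$ tosses in expectation. Taking $B=1/(2\beta)$ gives an amplified coin of bias $\nu=\lambda/2$.

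Repeat the following until acceptance. Draw $Z$ with density proportional to $e^{-z^2/2+\max(z,0)}$. Toss the amplified coin a Poisson number of times, with mean $|Z|$. Accept if all these tosses equal $\mathbf 1_{Z>0}$.

Given $Z=z$, the acceptance probability is $e^{-z(1-\nu)}$ for $z>0$, and $e^{\nu z}$ for $z\le0$. The accepted value thus has density proportional to $e^{-z^2/2+\nu z}$, which is $\mathcal N(\nu,1)$. Output $2Z$.

A round uses $\mathbb E|Z|\le C$ amplified tosses in expectation, and accepts with probability at least $\mathbb Ee^{-|Z|}\ge c$. Wald's identity gives the cost. $\square$

We also need a rough starting point, for which the method of [8] is enough.

**Lemma 5 (Initialization).** *For $0<\rho\le1$, one can find $x^0$ with $P(\|x^0-t\|>\rho)\le1/100$, using at most $CWD^2\rho^{-4p}$ requests.*

**Proof of Lemma 5.** Put $h=\rho^p/500$, and let $f_h(x)$ be the average of $f(\cdot,t)$ over $x+hB_2$. It is convex, and $|f_h-f|\le2h$ on $K/4$ by Eq. 5. Let $\Theta$ be uniform on the Euclidean unit sphere, and let $Y$ be the answer at $x+h\Theta$. Then $(D/h)Y\Theta$ is an unbiased estimate of $\nabla f_h(x)$ [8], of length at most $D/h$.

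Run projected stochastic gradient descent on $K/4\subset\sqrt WB_2$, from $0$, for $n=\lceil WD^2h^{-4}\rceil$ steps. The average iterate $x^0$ satisfies
$$\mathbb Ef_h(x^0)-f_h(t)\le\frac{\sqrt WD}{h\sqrt n}\le h.$$
Hence $\mathbb E\|x^0-t\|^p\le5h$, and Markov's inequality concludes. $\square$

Generations are numbered backwards. Put
$$r_i=2^i\epsilon/10,\qquad\Lambda_i=64i^2,\qquad m_i=i+\lceil\log_2(C_1W)\rceil,$$
and let $i_0$ be the largest $i$ with $r_i\le\epsilon^{1/8}$. The constant $C_1$ is fixed in Proposition 2(c), and $C_0$ is chosen afterwards. Since $m_{i_0}\le C\log(1/\epsilon)$, a large enough $C_0$ ensures
$$m_i^3r_i\le10^{-3}\qquad(1\le i\le i_0).\tag{8}$$

> **Algorithm 2.** A Gaussian estimation of distribution algorithm.
>
> Compute $x^0$ by Lemma 5 with $\rho=r_{i_0}/(50\sqrt W)$. Set $\bar x_{i_0}=x^0+r_{i_0}g$.
>
> For $i=i_0,\dots,1$, with $\bar x=\bar x_i$, $r=r_i$, $\Lambda=\Lambda_i$ and $m=m_i$:
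>
> 1. Take $\theta_j,a_j$ from Lemma 2, and set $S=\sum_j|a_j||\theta_j|^{p/2}$.
> 2. For each $(l,j)$, set $n_{lj}=1+\lfloor64W\Lambda^2S\,\omega_l|a_j||\theta_j|^{-p/2}\rfloor$. Apply Lemma 4 independently $n_{lj}$ times to the coin $(l,j)$, with $\beta_j=\Lambda(r/|\theta_j|)^p$. Let $Z_{lj}$ be the average output.
> 3. Set $\xi_l=2\Lambda\sum_ja_jZ_{lj}$ and $\sigma_l^2=16\Lambda^2\sum_ja_j^2/n_{lj}$.
> 4. Set $\hat s=M^{-1}\sum_l\omega_l\xi_l\phi_l$ and $\Gamma=M^{-1}\big(\sum_l\omega_l^2\sigma_l^2\phi_l\phi_l^T\big)M^{-1}$.
> 5. Draw $\zeta\sim\mathcal N(0,I/4-\Gamma)$, and set $\bar x_{i-1}=\bar x_i+r(\hat s+\zeta)$.
>
> Output $\bar x_0$.

The algorithm gives up if a request falls outside $K/2$, or if the tosses of the coins $(l,j)$ exceed a budget fixed below. Write $s_i=(t-\bar x_i)/r_i$.

**Proposition 2 (One generation).** *Condition on the past, and assume $\|s_i\|\le10i$. If the budget is ignored, generation $i$ has the following properties.*

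*(a) All its requests lie in $K/2$, and all its steps are well defined.*

*(b) It uses at most $C(Wi^2m_i^{2-p}+Dm_i)\,r_i^{-p}$ tosses in expectation.*

*(c) The next error $s_{i-1}$ has law $\mathcal N(-2\Delta_i(s_i),I)$. Here $\Delta_i$ is a deterministic function on $\mathbb R^D$ with $\mathbb E|\Delta_i(g)|\le2^{-i}/100$.*

**Proof of Proposition 2.** (a) By Eqs. 7 and 8, each request satisfies
$$\|x-t\|\le4mr(2+5i+m)\le32m^2r\le1/4.$$
Also $G_{lj}(s_i)\le\mathbb E(2+5i+\|g\|)^2\le\Lambda$, and $\beta_j\le256m^3r<1/2$. Lemma 4 therefore applies, with $\lambda=G_{lj}(s_i)/\Lambda$. The choice of $n_{lj}$ gives $\sigma_l^2\le1/(4W\omega_l)$. By Eq. 6, $\Gamma\preceq M^{-1}/(4W)\preceq I/4$, so step 5 is well defined.

(b) By Lemma 4 and Eq. 6, the expected number of tosses is at most
$$\frac C{\Lambda r^p}\sum_{l,j}n_{lj}|\theta_j|^p\le\frac C{\Lambda r^p}\big(4mL+576\,W\Lambda^2S^2\big).$$
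Lemma 2 gives $S\le2(4m)^{1-p/2}$, and the claim follows.

(c) The $\xi_l$ are independent Gaussians, with means $\langle\phi_l,s_i\rangle+e_l(s_i)$ and variances $\sigma_l^2$. Hence $\hat s+\zeta$ has law $\mathcal N(s_i+\Delta_i(s_i),I/4)$, where
$$\Delta_i(s)=M^{-1}\sum_l\omega_le_l(s)\phi_l.$$
Since $s_{i-1}=2(s_i-\hat s-\zeta)$, its law is as stated. By Cauchy–Schwarz,
$$\Delta_i^TM\Delta_i=\sum_l\omega_le_l\langle\phi_l,\Delta_i\rangle\le\Big(\sum_l\omega_le_l^2\Big)^{1/2}\big(\Delta_i^TM\Delta_i\big)^{1/2}.$$
Thus $|\Delta_i|^2\le W\sum_l\omega_le_l^2$. Lemma 3 gives $\mathbb E|\Delta_i(g)|\le C\sqrt W\,2^{-m_i}$, which is at most $2^{-i}/100$ when $C_1$ is large enough. $\square$

We can now analyze the whole run, for a fixed $t$. We use the fact that $\mathcal N(a,I)$ and $\gamma$ are at total variation distance at most $|a|/2$.

*Consistency.* By Lemma 5 and Eq. 5, $|t-x^0|/r_{i_0}\le1/50$ with probability at least $0.99$. The law of $s_{i_0}$ is therefore within $0.02$ of $\gamma$.

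Consider the Markov chain that starts at $s_{i_0}$ and uses the transitions of Proposition 2(c) from every state. Replace its transitions one at a time by independent draws from $\gamma$, starting with the earliest. This shows that its entire path is within
$$0.02+\sum_i\mathbb E|\Delta_i(g)|\le0.03$$
of a sequence of independent standard Gaussian vectors, in total variation. For the latter sequence, Markov's inequality and Eq. 5 show that the conditions
$$\|s_i\|\le10i\quad(1\le i\le i_0),\qquad\|s_0\|\le10\tag{9}$$
fail with probability at most $\sum_{i\ge1}\frac1{100i^2}+\frac1{100}<0.03$.

The run without a budget can be coupled with the chain up to the first failure of Eq. 9. It therefore satisfies Eq. 9 with probability at least $0.94$, and in that case $\|\bar x_0-t\|\le10r_0=\epsilon$.

*Rate.* We have $m_i\le Ci\log D$, and $D\log D\le CW$ by Proposition 1. The expected number of tosses made before any failure of Eq. 9 is thus at most
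$$\sum_{i=1}^{i_0}C(Wi^2m_i^{2-p}+Dm_i)\,r_i^{-p}\le CW(\log D)^{2-p}\epsilon^{-p}\sum_{i\ge1}i^32^{-i}=:\bar N.$$
Set the budget to $10\bar N$. By Markov's inequality, the success probability remains at least $0.84$. Each toss makes at most one request.

Finally, the initialization uses at most $CW^5D^2\epsilon^{-p/2}$ requests. Since $W\le CD^3$, this is at most $\epsilon^{-p}$ when $C_0$ is large enough. Theorem 2 follows. $\square$

**Further remarks.**

- If $A=aI$ belongs to $\mathcal A$, then $W\le\mathbb E\|g\|^2/a$. For $\ell_q$ with $q\ge2$ and for the spectral norm, the coordinate forms give $a=1/D$. The corresponding bounds on $\mathbb E\|g\|^2$ are $C\min(q,\log D)D^{2/q}$ and $C\sqrt D$. For $q\le2$, the sign vectors scaled by $D^{1/q-1}$ give $a=D^{2/q-2}$, and $\mathbb E\|g\|_q^2\le D^{2/q}$. With the examples of Section 2, we obtain the following bounds on $\epsilon^pN(X,\epsilon)$, up to absolute constants.

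| Norm | Lower bound | Upper bound |
|---|---|---|
| $\ell_q$, $1\le q\le2$ | $D^2$ | $D^2(\log D)^{2-p}$ |
| $\ell_q$, $2\le q<\infty$ | $D^{1+2/q}$ | $qD^{1+2/q}(\log D)^{2-p}$ |
| $\ell_\infty$ | $D$ | $D(\log D)^{3-p}$ |
| spectral | $D^{3/2}$ | $D^{3/2}(\log D)^{2-p}$ |

- For confidence $1-\delta$, make $O(\log(1/\delta))$ independent runs at precision $\epsilon/3$. Output a result that lies within $2\epsilon/3$ of more than half of the results.

## 4 Conclusion

Within logarithms, the cost of optimizing a norm under Bernoulli noise is decided by the best tradeoff between the dimension of a subspace and its volume ratio. Corners, flat faces and other nonlinear features have no further effect. The algorithm achieves this by adding noise to its own estimates, so that it controls the distribution of the error as well as its size.

**Further work.** We do not know how much of the factor $(\log D)^6$ is necessary. The upper bound is proved only for polynomially small $\epsilon$, because the first Gaussian error is expensive to produce. Whether $V(X)$ also governs the cost at constant precision is open. So is the possibility of going below $D^2$ for an easy norm that is only approximately known.

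## A Proof of Proposition 1

For a body in a $k$-dimensional Euclidean space, $\operatorname{vrad}$ denotes the radius of the ball with the same volume. The orthogonal projection onto $E$ is $P_E$.

**Lower bounds on $W$.** Take coordinates in which Eq. 4 holds with $u=I$. Let $E$ have dimension $k$, and let $TB_2^k\subset K\cap E$ be an ellipsoid. Then $|T^T\phi|\le1$ for all $\phi\in K^\circ$, so
$$\operatorname{tr}(T^TT)\le W\operatorname{tr}(T^TAT)\le W.$$
By the arithmetic–geometric mean inequality, the ellipsoid has volume radius at most $\sqrt{W/k}$. With $\Theta$ uniform on the unit sphere of $E$, polar coordinates and Jensen's inequality give
$$\operatorname{vrad}(K\cap E)=(\mathbb E\|\Theta\|^{-k})^{1/k}\ge(\mathbb E\|\Theta\|^2)^{-1/2}=\sqrt k/\ell(P_E)\ge\sqrt k.$$
Hence $\operatorname{vr}(E)\ge k/\sqrt W$, which proves $V^2\le W$.

If $\dim F\le D/2$, then $\operatorname{tr}(P_{F^\perp}A)\ge D/(2W)$. Some $\phi\in K^\circ$ is therefore at Euclidean distance at least $\sqrt{D/(2W)}$ from $F$. A greedy choice gives more than $D/2$ points of $K^\circ$ that are pairwise at least this far apart. Sudakov's inequality yields $1\ge\mathbb E\|g\|\ge c\sqrt{(D/W)\log D}$.

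**Upper bound on $W$.** We use the following consequence of the Figiel–Tomczak-Jaegermann–Pisier estimate and Urysohn's inequality [17, Ch. 1–3]. For any subspace $E$ of dimension $k$, with any Euclidean structure, there is a map $T:E\to E$ such that
$$|\det T|=1,\qquad\ell(T)\operatorname{vrad}(K\cap E)\le C\sqrt k\,\log(1+k).\tag{10}$$
Replacing $T$ by $(TT^T)^{1/2}$, we may take it positive definite.

Let $\nu=\ln D$. Minimize $\operatorname{tr}\big((u^TAu)^{-\nu}\big)$ over the compact set of pairs with $\ell(u)\le1$ and $A\in\mathcal A$, giving singular matrices the value $+\infty$. Choose coordinates in which a minimizer has $u=I$, and put $\Phi=\operatorname{tr}A^{-\nu}$. By the definition of $W$, we have $W\le\lambda_{\max}(A^{-1})\le\Phi^{1/\nu}$.

Differentiate along the segment from $A$ to $\phi\phi^T$, and along the segment from $I$ to a matrix $T$ with $\ell(T)\le1$. Minimality gives
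$$\phi^TA^{-\nu-1}\phi\le\Phi,\qquad\operatorname{tr}(A^{-\nu}T)\le\Phi.$$
The matrix $H=A^{-\nu}/\Phi$ thus has trace $1$ and satisfies
$$W\,\phi^TH^{1+1/\nu}\phi\le1\quad(\phi\in K^\circ),\qquad\operatorname{tr}(HT)\le\ell(T)\quad(\text{all }T).\tag{11}$$

Let $h_1\ge\dots\ge h_D$ be its eigenvalues. They sum to $1$, so some $k$ has $kh_k\ge1/(1+\ln D)$. In particular $h_k\ge D^{-2}$, and $h_k^{1/\nu}\ge e^{-2}$. Let $E$ be spanned by the first $k$ eigenvectors.

The first part of Eq. 11 gives $|P_E\phi|^2\le e^2/(Wh_k)$ for every $\phi\in K^\circ$. Hence $K\cap E$ contains a Euclidean ball of radius $\sqrt{Wh_k}/e$.

Apply the second part of Eq. 11 to the map of Eq. 10, extended by $0$ on $E^\perp$:
$$\ell(T)\ge\operatorname{tr}(HT)\ge h_k\operatorname{tr}T\ge kh_k.$$
Hence $\operatorname{vrad}(K\cap E)\le C\log D/(\sqrt k\,h_k)$. Comparing the two radii gives
$$V(X)\ge\frac k{\operatorname{vr}(E)}\ge\frac{c\sqrt W\,(kh_k)^{3/2}}{\log D}\ge\frac{c\sqrt W}{(\log D)^{5/2}}.\qquad\square$$

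**Remark.** Recent preprints replace $\log(1+k)$ in Eq. 10 by its square root; see [2, Corollary 1.6], which builds on [3], and also [16]. With that result, the exponents in Proposition 1 and Eq. 1 become $4$ and $5$.
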